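\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{A Short Analysis of the Online Best Reply Algorithm for Unweighted Resource Allocation with Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best reply algorithm serves each arriving request with a feasible set of resources that is currently cheapest for it. For unweighted requests and polynomial costs with non-negative coefficients and degree at most $d\ge1$, Klimm, Schmand and T\"onnis bounded its competitive ratio by $d(\Xi_d d)^{d+1}$, where $\Xi_d$ solves a transcendental equation and tends to about $1.523$. Under the same assumptions, we give a one-page proof of the bound $(3/2)^d(d+1)^{d+1}$, which is smaller for every $d\ge1$. The proof uses Rosenthal's potential, the trapezoid rule and the inequality of arithmetic and geometric means.
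\end{abstract}

\section{Introduction}

In an online resource allocation problem, requests appear one at a time, and each must be given one of its feasible sets of resources before the next is seen. Decisions are final, and a resource becomes more expensive for all of its users as their number grows. The best reply algorithm lets each request take a set that is cheapest for that request on arrival. Its competitive ratio measures how far the resulting total cost can exceed the offline optimum.

The model covers jobs placed on machines whose power consumption grows with the load, as well as drivers who successively pick fastest routes in a road network. In the language of congestion games, a run of the algorithm is a one-round walk from the empty state. Throughout, costs are polynomials with non-negative coefficients and degree at most $d\ge1$.

\subsection{Related Work}

For unweighted requests and $d=1$, the competitive ratio is $2+\sqrt5$. Christodoulou et al.~\cite{CMS} proved the upper bound and Bil\`o et al.~\cite{BFFM} the lower bound. Bil\`o~\cite{Bilo} obtained upper bounds of about $37.59$ for $d=2$ and $527.32$ for $d=3$. For infinitesimal requests, the ratio is $(d+1)^{d+1}$; see Farzad et al.~\cite{FOV} and Vinci~\cite{Vinci}.

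The closest work is that of Klimm, Schmand and T\"onnis~\cite{KST}. Their main theorem bounds the ratio for unweighted requests by $d(\Xi_d d)^{d+1}$, where $\Xi_d$ is the unique positive solution of
\begin{equation}\label{eq:xi}
d\bigl(2xe^{1/x}+x^2-e^{2/x}-x^2e^{1/x}\bigr)=e^{2/x}.
\end{equation}
They expand the increments of the total cost binomially and arrive at a smoothness inequality in the sense of~\cite{Aland,Roughgarden}, which they verify in four cases with the help of nine lemmas. Bil\`o and Vinci~\cite{BV} show that the worst case already arises when all feasible sets are singletons. For an explicit unweighted bound with $d>3$, they refer to~\cite{KST}.

A different greedy rule minimizes the increase of the total cost. For that rule, Caragiannis~\cite{Caragiannis} proved the bound $((d+1)/\ln2)^{d+1}$ for load balancing, and Li, Li and Nagarajan~\cite{LLN} recently gave a short proof for general feasible sets and mixed exponents. The two rules make different choices even for unweighted requests, so these results do not bound the ratio studied here.

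\subsection{Our Contribution}

We show that the best reply algorithm is $(3/2)^d(d+1)^{d+1}$-competitive for unweighted requests. For $d=1,2,3$ this gives $6$, $60.75$ and $864$. The bound is weaker than the special results for these three degrees, but it is smaller than $d(\Xi_d d)^{d+1}$ for every $d\ge1$. One argument covers all degrees, and no result from the cited papers is used.

The simplification has two sources. First, we bound the sum of the costs that the requests see on arrival, which is Rosenthal's potential~\cite{Rosenthal}, and pass to the total cost only at the end. Second, we estimate the potential by the trapezoid rule. The correction term amounts to half a request per resource, and it is needed only on resources with optimal load $x\ge1$. There it is absorbed by $x+\frac12\le\frac32x$, which explains the base $3/2$.

The individual tools are known. Summing the best reply conditions is the usual first step~\cite{Bilo,CMS,KST}. Christodoulou et al.~\cite{CGGS} use the trapezoid approximation of Rosenthal's potential, in the form of the two leading terms of Faulhaber's formula, to study the price of stability. Our use of the inequality of arithmetic and geometric means (AM--GM) is a pointwise version of the familiar H\"older step in load balancing and routing~\cite{Awerbuch,FOV}.

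The constant $\Xi_d$ plays no part in the analysis, and the appendix serves only to compare the two bounds. There we also recover, for $d\ge2$, the estimate $\Xi_d\le1/W(\frac{1.2d}{d+1})$ stated in~\cite[Theorem~1]{KST}. Here $W$ is the inverse of $t\mapsto te^t$ on $[0,\infty)$. For $d=1$ this estimate is false as printed, but the competitive ratio it would give still holds (Remark~\ref{rem:one}).

\section{Preliminaries}

Fix an integer $d\ge1$, and let $\C_d$ be the set of polynomials of degree at most $d$ with non-negative coefficients. An unweighted instance has a finite set $R$ of resources with cost functions $c_r\in\C_d$, and requests $i=1,\dots,n$ with non-empty families $\mathcal S_i\subseteq2^R$ of feasible allocations. Given an allocation vector $\mathbf S=(S_1,\dots,S_n)$ with $S_i\in\mathcal S_i$, the load $w_r(\mathbf S)$ is the number of sets $S_i$ containing $r$. The total cost is
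\[
C(\mathbf S)=\sum_{r\in R}w_r(\mathbf S)\,c_r(w_r(\mathbf S)).
\]

Write $\mathbf S_{<i}=(S_1,\dots,S_{i-1})$. When request $i$ arrives, the best reply algorithm picks a set $S_i\in\mathcal S_i$ that minimizes $\sum_{r\in S_i}c_r(w_r(\mathbf S_{<i})+1)$, breaking ties arbitrarily. From now on, $\mathbf S$ is its output and $\mathbf S^*$ is an allocation vector of minimum cost. We put $\ALG=C(\mathbf S)$ and $\OPT=C(\mathbf S^*)$. The algorithm is $\rho$-competitive if $\ALG\le\rho\cdot\OPT$ on every instance.

\section{Unweighted Resource Allocation Problems}

We first derive the competitive ratio from an inequality for a single resource, and then prove that inequality. Let $L=\frac32(d+1)$.

\begin{theorem}\label{thm:main}
Let $d\ge1$ be an integer. On every unweighted instance with cost functions in $\C_d$, the best reply algorithm satisfies
\[
\ALG\le\bigl(\tfrac32\bigr)^d(d+1)^{d+1}\,\OPT .
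\]
In particular, it is $d(\Xi_d d)^{d+1}$-competitive.
\end{theorem}

\begin{proof}
Let $x_r=w_r(\mathbf S^*)$, $y_r=w_r(\mathbf S)$ and $\Phi=\sum_{r\in R}\sum_{j=1}^{y_r}c_r(j)$. The $j$-th request placed on $r$ sees the cost $c_r(j)$ there. Request $i$ could have taken $S_i^*$, and the load of $r$ never exceeds $y_r$. Hence
\begin{equation}\label{eq:greedy}
\Phi=\sum_{i=1}^n\sum_{r\in S_i}c_r\bigl(w_r(\mathbf S_{<i})+1\bigr)
\le\sum_{i=1}^n\sum_{r\in S_i^*}c_r(y_r+1)
=\sum_{r\in R}x_r\,c_r(y_r+1).
\end{equation}
Proposition~\ref{prop:smooth} below shows that, for $c\in\C_d$ and integers $x,y\ge0$,
\begin{equation}\label{eq:smooth}
\bigl(d+\tfrac32\bigr)\,x\,c(y+1)\le\tfrac32L^d\,x\,c(x)+d\sum_{j=1}^{y}c(j).
\end{equation}
Summing over the resources and using~\eqref{eq:greedy} gives $(d+\frac32)\Phi\le\frac32L^d\,\OPT+d\,\Phi$, that is, $\Phi\le L^d\,\OPT$.

For $0\le k\le d$ we have $\sum_{j=1}^yj^k\ge\int_0^yt^k\,\mathrm dt\ge y^{k+1}/(d+1)$. Applying this to each monomial of each $c_r$ yields
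\[
\ALG\le(d+1)\,\Phi\le(d+1)L^d\,\OPT=\bigl(\tfrac32\bigr)^d(d+1)^{d+1}\,\OPT.
\]
This factor is less than $d(\Xi_d d)^{d+1}$ by Lemma~\ref{lem:xi} in the appendix.
\end{proof}

\begin{proposition}\label{prop:smooth}
Inequality~\eqref{eq:smooth} holds for all $c\in\C_d$ and all integers $x,y\ge0$.
\end{proposition}

\begin{proof}
For $x=0$ the left-hand side vanishes, so let $x\ge1$. Put $u=y+1$. We claim that
\begin{align}
\frac{u\,c(u)}{d+1}&\le\sum_{j=1}^{y}c(j)+\frac{c(u)}2,\label{eq:trapezoid}\\
L\,x\,c(u)&\le\frac{L^{d+1}\,x\,c(x)+d\,u\,c(u)}{d+1}.\label{eq:young}
\end{align}

By linearity, it suffices to prove~\eqref{eq:trapezoid} for $c(t)=t^k$ with $0\le k\le d$. For $k\ge1$, the right-hand side is the trapezoid sum with unit steps for the convex function $t^k$ on $[0,u]$. It is therefore at least $\int_0^ut^k\,\mathrm dt\ge u^{k+1}/(d+1)$. For $k=0$, the claim reads $(y+1)/(d+1)\le y+\frac12$, which holds since $d\ge1$.

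With $z=u/x$, inequality~\eqref{eq:young} becomes
\[
\bigl((d+1)L-dz\bigr)\,c(u)\le L^{d+1}c(x),
\]
and we may assume that the bracket is positive. If $z\le1$, use $c(u)\le c(x)$ and $d+1\le L^d$. If $z>1$, use $c(u)\le z^dc(x)$ and the AM--GM inequality $(d+1)Lz^d\le L^{d+1}+dz^{d+1}$.

Now insert~\eqref{eq:trapezoid} into~\eqref{eq:young}. Since $L/(d+1)=\frac32$ and $x\ge1$, we obtain
\[
L\,x\,c(u)\le\tfrac32L^d\,x\,c(x)+d\sum_{j=1}^yc(j)+\tfrac d2\,x\,c(u).
\]
As $L-\frac d2=d+\frac32$, this is~\eqref{eq:smooth}.
\end{proof}

\appendix
\section{Appendix: The Constant $\Xi_d$}

\begin{lemma}\label{lem:xi}
For every integer $d\ge1$, equation~\eqref{eq:xi} has a unique positive solution $\Xi_d$, and
\begin{equation}\label{eq:compare}
\bigl(\tfrac32\bigr)^d(d+1)^{d+1}<d(\Xi_d d)^{d+1}.
\end{equation}
For $d\ge2$, moreover, $\Xi_d\le1/W(\frac{1.2d}{d+1})$.
\end{lemma}

\begin{proof}
Substitute $t=1/x$ in~\eqref{eq:xi} and multiply by $te^{-t}/d$. The equation becomes $f_d(t)=0$, where
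\[
f_d(t)=\frac{d+1}{d}\,te^t-g(t),\qquad
g(t)=2-\frac{1-e^{-t}}t=2-\int_0^1e^{-st}\,\mathrm ds.
\]
The integral shows that $g$ is increasing and concave, with $g(0)=1$ and $g\le2$. Thus $f_d$ is convex on $[0,\infty)$, starts at $-1$ and tends to infinity. It therefore has exactly one positive zero $t_d=1/\Xi_d$, and it is negative before $t_d$ and positive after. We use the following values, rounded to three decimals.
\[
\begin{array}{c|cccc}
t&2/5&0.48&1/2&2/3\\\hline
te^t&0.597&0.776&0.824&1.298\\
g(t)&1.176&1.206&1.213&1.270
\end{array}
\]

They show that $f_1(2/5)$, $f_2(1/2)$ and all $f_d(2/3)$ are positive. Hence $\Xi_1>5/2$, $\Xi_2>2$, and $\Xi_d>3/2$ for all $d$. Inequality~\eqref{eq:compare} now follows for $d=1$ from $6<(5/2)^2$, for $d=2$ from $60.75<2\cdot4^3$, and for $d\ge3$ from $(1+1/d)^{d+1}<\frac43e<\frac32d$.

For $d\ge2$, the table also gives $f_d(0.48)<0$. So $t_d>0.48$ and $g(t_d)>1.2$. Consequently $t_de^{t_d}=\frac d{d+1}g(t_d)>\frac{1.2d}{d+1}$, which means $t_d>W(\frac{1.2d}{d+1})$.
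\end{proof}

\begin{remark}\label{rem:one}
The last estimate of Lemma~\ref{lem:xi} is stated in~\cite[Theorem~1]{KST} without the restriction $d\ge2$. It fails for $d=1$, since $0.4e^{0.4}<0.6$ gives $1/W(0.6)<5/2<\Xi_1$. However, $0.405e^{0.405}>0.6$ gives $W(0.6)^{-2}>0.405^{-2}>6$. Theorem~\ref{thm:main} therefore shows that the algorithm is $d\bigl(d/W(\frac{1.2d}{d+1})\bigr)^{d+1}$-competitive for every $d\ge1$.

The abstract of~\cite{KST} uses the weaker estimate $\Xi_d\le1/W(\frac{1.2d-1}{d+1})$. This one also holds for $d=1$, because $t_1e^{t_1}=g(t_1)/2\ge1/2$.
\end{remark}

\end{document}
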